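# Generic Noise, However Small, Removes the Spurious Subspace-Wise Minima of $l_1$ Matrix Factorization Near a Sharp Incoherent Solution

Claude

*Autonomous unpublished manuscript*

***Abstract*— Alternating methods for $l_1$-norm low-rank approximation converge to subspace-wise minima, where neither factor can be improved on its own. We study when such points are correct. Let $L$ be a $\mu$-incoherent matrix of rank $r$ that is a sharp local minimum, with modulus $s$, of the cost for data with outliers and missing entries. Suppose that both dimensions exceed $C\mu^{3/2}r^{5/2}/s$. For almost every sufficiently small additive noise $N$, all subspace-wise minima in a neighborhood of $L$ are within $4\|N\|_1/s$ of $L$. The neighborhood does not depend on the noise. Hence exact alternation and the dual alternating rectified gradient method, unmodified and started near $L$, recover $L$ to the noise level. Without noise this is false at every rank. For random noise of size $\sigma$, with the other parameters fixed and one more logarithmic factor in the dimensions, exact alternation needs $O(1/\sigma)$ steps, and this order is attained. Adding artificial noise of decreasing size gives local linear convergence to $L$ itself.**

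***Index Terms*— Alternating minimization, $l_1$-norm, low-rank matrix approximation, robust principal component analysis (RPCA), smoothed analysis, subspace-wise minimum.**

## I. Introduction

FITTING a low-rank matrix in the $l_1$-norm is a standard way to handle outliers and missing data. The cost $\|Y-PX\|_1$ is convex in each factor, so it is natural to improve $P$ and $X$ in turn.

Hawkins *et al.* [1] and Ke and Kanade [2] did this by alternating $l_1$ regressions. Kim *et al.* [3] replaced the regressions by cheaper rectified gradient steps. They proved that their dual method, $l_1$-ARG$_D$, converges to a *subspace-wise minimum*. However, this says little about the quality of the output. The nonsmooth cost couples the two blocks, so the theory of block coordinate descent [4] does not even give stationarity. Gillis and Vavasis [5] showed that the problem is NP-hard. Song *et al.* [6] constructed inputs on which common heuristics lose polynomial factors.

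Recovery guarantees are known for other algorithms. Candès *et al.* [7] analyzed a convex relaxation, and Netrapalli *et al.* [8] analyzed alternating projections. Charisopoulos *et al.* [9] and Tong *et al.* [10] used sharpness to prove local convergence of subgradient-type methods. Gong *et al.* [11] showed that the true matrix is a sharp local minimum of the $l_1$ cost under random outliers. These results do not transfer to alternation, which can stop where only a joint move of both factors would help. For quantile factor models, Chen *et al.* [12] analyzed the global minimizer, and He *et al.* [13] gave an asymptotic analysis of an iterative estimator under random noise. We know of no earlier recovery guarantee for the methods of [2] and [3] under adversarial outliers.

Our starting point is a remark that Kim *et al.* made about their other method, $l_1$-ARG$_A$: noise should help, because it keeps many residuals from vanishing together. We show that for subspace-wise minima this effect is decisive, and that it does not weaken as the noise tends to zero.

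1. For generic data, an incoherent subspace-wise minimum is nearly optimal among all nearby matrices of the same rank (Theorem 1). No model of the data is needed.
2. For generic small noise and dimensions large relative to the rank, every subspace-wise minimum near a sharp incoherent solution is accurate to the noise level. So is the output of the methods of [2] and [3] from a nearby start (Theorem 2). For independent noise with median zero and a density bounded below near zero, we obtain a sharper bound that needs no moments (Theorem 3).
3. For random noise of size $\sigma$, in slightly larger dimensions, exact alternation from a nearby start reaches the noise level in $O(1/\sigma)$ steps (Theorem 4).
4. Without noise, a small fraction of outliers can create a wrong subspace-wise minimum arbitrarily close to any large incoherent matrix (Theorem 5). In a rank-one example, the escape from such a point takes $\Omega(1/\sigma)$ steps (Theorem 6).

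The main new tool is an inequality that bounds what is lost by moving the two factors separately (Proposition 3). We combine it with a dimension count familiar from algebraic matrix completion [14]. The use of perturbations to remove degeneracy follows the idea of smoothed analysis [15].

Section II fixes the notation. Section III treats generic data, and Section IV proves recovery. Section V bounds the number of steps, and Section VI gives the negative results.

## II. Preliminaries

### A. Subspace-Wise Minima and Alternating Methods

All data matrices are $m\times n$ with $2\le m\le n$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the spectral norm. The $i$th row of $A$ is $A_i$. The letters $c,C$ denote positive constants, absolute unless stated otherwise. We also use

$$|A|_{\rm row}=\sum_i\max_j|A_{ij}|,\qquad |B|_{\rm col}=\sum_j\max_i|B_{ij}|.$$

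Let $\mathcal M$ be the set of matrices of rank at most $r$. Given data $Y$ and a 0–1 matrix $W$ that marks the observed entries, the cost is

$$f(G)=\|W\odot(Y-G)\|_1. \tag{1}$$

Let $G=PX$ have rank $r$. A *$P$-step* adds to $G$ a matrix whose rows lie in the row space of $G$, which amounts to changing $P$ with $X$ fixed. An *$X$-step* adds a matrix whose columns lie in the column space of $G$.

*Definition 1 ([3]):* $G$ is *$P$-optimal* if no $P$-step lowers $f$, and *$X$-optimal* if no $X$-step does. It is a *subspace-wise minimum* if it is both.

We call a method *admissible* if it alternates the two kinds of steps and, for some fixed $\beta,\eta>0$,

$$f(G_t)-f(G_{t+1})\ge\beta\max_D\Big\{f(G_t)-f(G_t+D)-\frac{\|D\|_F^2}{2\eta}\Big\}, \tag{2}$$

where $D$ ranges over the steps of the current kind. *Exact alternation* [2], which takes any best step, is admissible. So is $l_1$-ARG$_D$ with the exact line search assumed in [3], by [3, eq. (50)] with $\eta=\eta_{\min}$.

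### B. Geometry Near a Matrix of Rank $r$

Let $L=U\Sigma V^T$ be a compact singular value decomposition (SVD) of a rank-$r$ matrix. Define

$$\lambda=\max\Big\{m\max_i\|U_i\|_2^2,\ n\max_j\|V_j\|_2^2\Big\},$$

$$\Delta=\frac{\sigma_r(L)\sqrt{mn}}{\lambda},\qquad \varepsilon=\frac{32r\lambda^{3/2}}{m},\qquad \zeta=\sqrt{\frac{\lambda\log n}{m}}. \tag{3}$$

Thus $\lambda=\mu r\ge1$, where $\mu$ is the usual incoherence parameter. When $\mu$, $r$ and the condition number are bounded, $\Delta$ is of the order of $\|L\|_1$ and $\varepsilon=O(1/m)$.

The tangent space at $L$ is $T=\{AV^T+UB\}$. For the projectors $\Pi_U=UU^T$ and $\Pi_V=VV^T$, the Cauchy–Schwarz inequality gives

$$\|\Pi_U\|_\infty\le\frac\lambda m,\qquad\|\Pi_V\|_\infty\le\frac\lambda n,\qquad\|D\Pi_V\|_1\le\sqrt\lambda\,\|D\|_1. \tag{4}$$

We often use the bound $\|AKB\|_1\le\|A\|_1\|K\|_\infty\|B\|_1$. The next proposition rests on the skeleton identity, cf. [16].

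*Proposition 1:* Let $G\in\mathcal M$, $E=G-L$ and $e=\|E\|_1\le\Delta/2$. Then $G$ has rank $r$, and $K=V(U^TGV)^{-1}U^T$ satisfies

$$G=GKG,\qquad\|K\|_\infty\le2/\Delta,\qquad GK=\Pi_U+(I-\Pi_U)EK. \tag{5}$$

Moreover, $E-EKE\in T$ and $\|EKE\|_1\le2e^2/\Delta$.

*Proof:* We have $\|U^TEV\|\le\lambda e/\sqrt{mn}\le\sigma_r(L)/2$. Hence $U^TGV=\Sigma+U^TEV$ has an inverse of norm at most $2/\sigma_r(L)$. This gives the rank and the bound on $K$.

Writing $G=PX$ and $U^TGV=(U^TP)(XV)$ shows that $GKG=G$. The last identity in (5) follows from $\Pi_UGK=\Pi_U$ and $(I-\Pi_U)L=0$. Expanding $G=(L+E)K(L+E)$ gives $E-EKE=LKL-L+LKE+EKL\in T$. Finally, $\|EKE\|_1\le e^2\|K\|_\infty$. ∎

## III. Subspace-Wise Minima of Generic Data

For $h\ge0$, let $Z_h(G)$ be the set of observed positions with $|Y_{ij}-G_{ij}|\le h$.

*Definition 2:* A set of positions is *$k$-thin* if it is the union of a set with at most $k$ positions in each row and a set with at most $k$ positions in each column. The matrix $Y$ is *generic* if $Z_0(G)$ is $r$-thin for every $G\in\mathcal M$.

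**Theorem 1:** Let $Y$ be generic and let $G$ be a subspace-wise minimum of rank $r$. Compute $\Delta$ and $\varepsilon$ from $G$ in place of $L$. Then, for every $H\in\mathcal M$,

$$f(G)\le f(H)+\varepsilon\|G-H\|_1+\frac2\Delta\|G-H\|_1^2. \tag{6}$$

If no entry is missing, then $\min_{\mathcal M}f\ge\big(1-2\varepsilon-8f(G)/\Delta\big)f(G)$.

The last bound compares $G$ with the global optimum using only quantities computed from $G$. We first show that almost all data are generic, and then bound the interaction between the two kinds of steps.

### A. Vanishing Residuals

A set $Z$ is $k$-thin whenever

$$|Z\cap(I\times J)|\le k(|I|+|J|)\quad\text{for all row sets }I\text{ and column sets }J. \tag{7}$$

Indeed, give each row and each column $k$ slots. By (7) and Hall's theorem, the positions in $Z$ can be matched to distinct slots of their own rows or columns.

*Proposition 2:* Every $Y$ outside the zero set of a nonzero polynomial, which depends only on $m,n,r$, is generic.

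*Proof:* Let $F\subset I\times J$ with $|F|>r(|I|+|J|)$. The entries $(PX)_{ij}$, $(i,j)\in F$, are polynomials in $r(|I|+|J|)$ variables. They therefore satisfy a nonzero polynomial relation. Take the product of one such relation for each $(I,J,F)$. If it does not vanish at $Y$, then no $G\in\mathcal M$ agrees with $Y$ on any such $F$. This is (7) with $k=r$. ∎

### B. Separate and Joint Steps

*Proposition 3:* Suppose that $h>0$ and $Z_h(G)$ is $k$-thin. For all matrices $A,B$ and all $0<\theta\le1$,

$$\begin{aligned}&f(G+\theta A)+f(G+\theta B)-2f(G)\\&\quad\le\theta\Big[f(G+A+B)-f(G)+2k\big(|A|_{\rm row}+|B|_{\rm col}\big)\Big]+\frac{4\theta^2}{h}|A|_{\rm row}|B|_{\rm col}.\end{aligned} \tag{8}$$

*Proof:* For real $x,a,b$, put

$$\omega(x,a,b)=|x-a|+|x-b|-|x|-|x-a-b|.$$

The triangle inequality gives $\omega\le2\min(|a|,|b|)$. If $|x|\ge\max(|a|,|b|)$, then the first three terms sum to $\operatorname{sgn}(x)(x-a-b)$, so $\omega\le0$.

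We sum $\omega(Y_{ij}-G_{ij},A_{ij},B_{ij})$ over the observed positions. On the part of $Z_h(G)$ with at most $k$ positions per row, use $\omega\le2|A_{ij}|$. On the other part, use $\omega\le2|B_{ij}|$. Together they contribute at most $2k(|A|_{\rm row}+|B|_{\rm col})$.

A position outside $Z_h(G)$ contributes positively only if $|A_{ij}|>h$ or $|B_{ij}|>h$. At most $|A|_{\rm row}/h$ rows contain a position of the first type, and each of them contributes at most $2|B|_{\rm col}$. The second type is symmetric. This proves (8) for $\theta=1$.

For general $\theta$, apply this case to $\theta A$ and $\theta B$. By convexity, $f(G+\theta(A+B))-f(G)\le\theta[f(G+A+B)-f(G)]$. ∎

Now let $Y$ be generic, $G$ a subspace-wise minimum, $A$ a $P$-step and $B$ an $X$-step. For small $h$ we have $Z_h(G)=Z_0(G)$, and the left side of (8) is nonnegative. Dividing by $\theta$ and letting $\theta\to0$ gives

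$$f(G)\le f(G+A+B)+2r\big(|A|_{\rm row}+|B|_{\rm col}\big). \tag{9}$$

The parameter $h$ has disappeared from (9). This is why an arbitrarily small perturbation of the data will suffice.

*Proof of Theorem 1:* Put $F=H-G$. If $\|F\|_1>\Delta/2$, then (6) follows from $f(G)-f(H)\le\|F\|_1$.

Otherwise, apply Proposition 1 with base point $G$, so that $U,V,T$ refer to $G$. It gives $D\in T$ with $\|F-D\|_1\le2\|F\|_1^2/\Delta$, and hence $\|D\|_1\le2\|F\|_1$. The matrix $A=D\Pi_V$ is a $P$-step. The matrix $B=D-A$ satisfies $B=\Pi_UB$ and is an $X$-step. By (4),

$$|A|_{\rm row}\le\frac\lambda n\|D\|_1,\qquad|B|_{\rm col}\le\frac\lambda m\|B\|_1\le\frac{2\lambda^{3/2}}m\|D\|_1.$$

Substituting into (9), and using $f(G+D)\le f(H)+\|F-D\|_1$, gives (6). If no entry is missing and $f(H)\le f(G)$, then $\|F\|_1\le2f(G)$. This gives the last claim. ∎

## IV. Recovery in the Presence of Outliers and Missing Data

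### A. Main Result

Let $L$ be the true matrix and write $Y=Y_0+N$. Here $Y_0$ contains the outliers, whose size is unrestricted, and $N$ is small. Let $f_0$ be the cost (1) for $Y_0$. For some $0<s\le1$, we assume the following.

- **(A1)** $f_0(L+D)\ge f_0(L)+s\|D\|_1$ for all $D\in T$.
- **(A2)** $\varepsilon\le s/8$, that is, $m\ge256\mu^{3/2}r^{5/2}/s$.
- **(A3)** $\|N\|_\infty\le\nu$, where $\nu\le s^2\Delta/(128mn)$.

Condition (A1) says that $L$ is a sharp local minimum of $f_0$ on $\mathcal M$. Section IV-C verifies it for the usual outlier models. Let

$$\mathcal B=\{G\in\mathcal M:\|G-L\|_1\le s\Delta/16\}.$$

This set is compact, and all its members have rank $r$ by Proposition 1.

**Theorem 2:** Assume (A1)–(A3), and let $Y$ be generic.

(a) Every subspace-wise minimum $G\in\mathcal B$ satisfies

$$\|G-L\|_1\le\frac4s\|N\|_1. \tag{10}$$

(b) Start an admissible method at $G_0\in\mathcal M$ with $\|G_0-L\|_1\le s^2\Delta/64$. Then all iterates stay in $\mathcal B$, and every limit point is a subspace-wise minimum satisfying (10).

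By Proposition 2, the theorem applies to almost every $N$ satisfying (A3). No incoherence is assumed for $G$ or for the iterates.

### B. Proof of Recovery

We show that the cost grows on $\mathcal B$, that optimal factors are spread out, and that the way back to $L$ splits into two steps to which (9) applies. Throughout, (A1) and (A3) hold, $E=G-L$ and $e=\|E\|_1$.

*Proposition 4:* For $G\in\mathcal B$,

$$\tfrac34se-2\|N\|_1\le f(G)-f(L)\le e. \tag{11}$$

A sequence of $P$-steps and $X$-steps that starts at $G_0\in\mathcal M$ with $\|G_0-L\|_1\le s^2\Delta/64$, and never increases $f$, stays in $\mathcal B$.

*Proof:* Apply (A1) to $D=E-EKE$. Since $\|EKE\|_1\le se/8$,

$$f_0(G)-f_0(L)\ge se-2\|EKE\|_1\ge\tfrac34se.$$

Also $|f-f_0|\le\|N\|_1$, and $f$ is 1-Lipschitz. This gives (11).

The segment traced by a step lies in $\mathcal M$, and $f\le f(G_0)$ on it by convexity. At any point of this path that lies in $\mathcal B$, (11) gives

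$$\tfrac34se\le\|G_0-L\|_1+2mn\nu\le s^2\Delta/32.$$

Thus $e\le s\Delta/24$, and the path cannot reach $e=s\Delta/16$. ∎

Call a subspace of $\mathbb R^d$ *flat* if each of its vectors satisfies $\|y\|_\infty\le(4\lambda/d)\|y\|_1$.

*Proposition 5:* If $G\in\mathcal B$ is $P$-optimal, then its column space is flat. If it is $X$-optimal, then its row space is flat.

*Proof:* We prove the first claim; the second follows by transposition. Fix a row $i$, and let $g_0$ be the contribution of that row to $f_0$. Put $w=(\Pi_UE)_i$. By (4),

$$\|w\|_1\le\lambda e/m\le s\lambda\Delta/(16m).$$

The vector $z=(\Pi_UG)_i=L_i+w$ lies in the row space of $G$. Since $G_i$ is optimal in that space for the data $Y$,

$$g_0(G_i)\le g_0(z)+2n\nu\le g_0(L_i)+\|w\|_1+2n\nu. \tag{12}$$

The vector $d=G_i-z$ also lies in the row space of $G$, so $d=dKG=dKL+dKE$. Here $\|dKE\|_1\le(s/8)\|d\|_1$. The matrix with $i$th row $dKL$ and zeros elsewhere belongs to $T$. Since $G_i=L_i+dKL+dKE+w$, condition (A1) gives

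$$g_0(G_i)\ge g_0(L_i)+\tfrac34s\|d\|_1-\|w\|_1. \tag{13}$$

By (12) and (13), $\|d\|_1\le\frac8{3s}(\|w\|_1+n\nu)$. Therefore

$$\|E_i\|_1=\|w+d\|_1\le\frac4s(\|w\|_1+n\nu)\le\frac{\lambda\Delta}{2m}.$$

By (5), the entries in row $i$ of $GK$ have magnitude at most

$$\frac\lambda m+\frac2\Delta\big(\|E_i\|_1+\|w\|_1\big)\le\frac{4\lambda}m.$$

Every $y$ in the column space of $G$ satisfies $y=GKy$, which proves the claim. ∎

*Proposition 6:* Let $G\in\mathcal B$ have flat row and column spaces. There are a $P$-step $A$ and an $X$-step $B$ with

$$f(G+A+B)\le f(L)+\frac{e^2}\Delta,\qquad|A|_{\rm row}\le\frac{8\lambda^{3/2}e}n,\qquad|B|_{\rm col}\le\frac{8\lambda^{3/2}e}m. \tag{14}$$

*Proof:* Let $L^+=V\Sigma^{-1}U^T$, so that $\|L^+\|_\infty\le1/\Delta$. Take

$$A=-EL^+G=-E\Pi_V-EL^+E,\qquad B=-G(I-\Pi_V)=-E(I-\Pi_V).$$

Then $G+A+B=L-EL^+E$, and $\|EL^+E\|_1\le e^2/\Delta\le e$. By (4), both $\|A\|_1$ and $\|B\|_1$ are at most $2\sqrt\lambda\,e$. Now apply flatness to each row of $A$ and each column of $B$. ∎

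*Proof of Theorem 2:* (a) Propositions 5 and 6, together with (9), give

$$f(G)-f(L)\le\varepsilon e+e^2/\Delta\le\tfrac3{16}se. \tag{15}$$

By (11), $\frac9{16}se\le2\|N\|_1$, which implies (10).

(b) By (2) the cost does not increase, so the iterates stay in $\mathcal B$. Also $f(G_t)-f(G_{t+1})\to0$. Let $G$ be a limit point. Pass to a subsequence along which $G_t\to G$, $G_{t-1}\to G'$, and the step leaving $G_t$ is always of one kind, say a $P$-step.

For a fixed square matrix $M$, insert $D=\theta MG_t$ into (2) and take limits. This gives

$$f(G+\theta MG)\ge f(G)-\theta^2\|MG\|_F^2/(2\eta).$$

Letting $\theta\to0$ and using convexity shows that $G$ is $P$-optimal. In the same way, $G'$ is $X$-optimal.

The matrices $G_t$ and $G_{t-1}$ have the same column space. Since both limits have rank $r$, so do $G$ and $G'$. As $f(G)=f(G')$, the matrix $G$ is also $X$-optimal. Now apply (a). ∎

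### C. Outlier Models and a Starting Point

We need one probabilistic estimate. Its proof is the symmetrization and contraction argument used for $l_1$ embeddings [17].

*Proposition 7:* Let $\phi_{ij}$ be independent random 1-Lipschitz functions with $\phi_{ij}(0)=0$. Let $t>0$ and $y\ge C\zeta$. With probability at least $1-n^{-y^2/(128\zeta^2)}$,

$$\sum_{ij}\phi_{ij}(D_{ij})\ge\sum_{ij}\mathbb E\phi_{ij}(D_{ij})-yt\quad\text{for all }D\in T\text{ with }\|D\|_1\le t.$$

*Proof:* Let $Q$ be the supremum, over these $D$, of the expected sum minus the sum. Let $\mathcal P_T$ be the orthogonal projection onto $T$. Each matrix unit $\mathbf e_{ij}$ satisfies $\|\mathcal P_T\mathbf e_{ij}\|_F^2\le2\lambda/m$.

For a matrix $R$ of independent random signs, symmetrization and contraction give

$$\mathbb EQ\le2\,\mathbb E\sup_D\langle R,D\rangle\le2t\,\mathbb E\|\mathcal P_TR\|_\infty\le4t\sqrt{\lambda\log(2mn)/m}\le yt/2.$$

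The functional Hoeffding inequality [18, Th. 3.26] states that $\Pr(Q\ge\mathbb EQ+x)\le e^{-x^2/(4v)}$, where $v$ is the supremum over $D$ of the sum of the squared ranges of the summands. Here $v\le4\sup\|D\|_F^2\le8\lambda t^2/m$, because $D=\sum D_{ij}\mathcal P_T\mathbf e_{ij}$. Take $x=yt/2$. ∎

A set is *$\alpha$-sparse* if it contains at most a fraction $\alpha$ of each row and each column.

*Proposition 8:*

(a) If the missing entries and the entries where $Y_0\ne L$ lie in an $\alpha$-sparse set $\Omega$, with $6\alpha\lambda<1$, then (A1) holds with $s=1-6\alpha\lambda$.

(b) Suppose that each entry is independently observed with probability $p$ and, if observed, corrupted with probability $\alpha<1/2$. Suppose that $p(1-2\alpha)\ge C\zeta$. With probability at least $1-n^{-10}$, (A1) holds with $s=p(1-2\alpha)/2$ for all values of the corrupted entries.

*Proof:* (a) We have $\mathcal P_TD=\Pi_UD+D\Pi_V-\Pi_UD\Pi_V$. When $D$ is a matrix unit, each of the three terms has $l_1$-norm at most $\alpha\lambda$ on $\Omega$. For the first two this follows from (4). For the third, the indicator matrix of $\Omega$ has spectral norm at most $\alpha\sqrt{mn}$, while the term has rank at most one and Frobenius norm at most $\lambda/\sqrt{mn}$. By linearity,

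$$\|D_\Omega\|_1\le3\alpha\lambda\|D\|_1\qquad(D\in T), \tag{16}$$

where $D_\Omega$ is the restriction to $\Omega$. Finally, $f_0(L+D)-f_0(L)\ge\|D\|_1-2\|D_\Omega\|_1$.

(b) Let $\chi_{ij}$ be $1$, $-1$ or $0$ for a clean, corrupted or missing entry. Then $f_0(L+D)-f_0(L)\ge\sum\chi_{ij}|D_{ij}|$. Apply Proposition 7 to $\phi_{ij}(x)=\chi_{ij}|x|$ with $t=1$ and $y=p(1-2\alpha)/2$, and use homogeneity. ∎

*Corollary 1:* In the setting of Proposition 8(a), let $\kappa$ be the condition number of $L$. Suppose that $Y$ is generic and that

$$\varepsilon\le\frac1{16},\qquad\alpha\le\frac c{\kappa\lambda^2\sqrt r},\qquad\|N\|_\infty\le\nu\le\frac{c\Delta}{mn\sqrt r}.$$

Clip $Y$ to $[-\tau,\tau]$, where $\|L\|_\infty\le\tau\le2\|L\|_\infty$, and set the missing entries to zero. Let $G_0$ be the rank-$r$ truncated SVD of the result. Then every limit point of an admissible method, run on $Y$ from $G_0$, satisfies $\|G-L\|_1\le8\|N\|_1$.

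*Proof:* The clipped matrix is within $(2\alpha\tau+\nu)\sqrt{mn}$ of $L$ in spectral norm. Hence

$$\|G_0-L\|_1\le2\sqrt{2r}\,mn(2\alpha\tau+\nu). \tag{17}$$

Since $mn\tau\le2\kappa\lambda^2\Delta$, this is at most $\Delta/256$ for small $c$. Apply Theorem 2 with $s=1/2$. ∎

### D. Independent Noise With Heavy Tails

For independent noise, subspace-wise minima also average the noise out.

**Theorem 3:** Let $Y=L+S+\Xi$, where $S$ and $W$ are fixed. Suppose that the support of $S$ and the missing entries lie in an $\alpha$-sparse set $\Omega$. Let the entries of $\Xi$ be independent and identically distributed, with median zero and a density that is at least $c_0/\sigma$ on $[-\sigma,\sigma]$. Choose $\nu\ge\sigma$ with $\Pr(|\Xi_{ij}|>\nu)\le1/(100\lambda)$.

There are $c,C>0$, depending only on $c_0$, with the following property. If $\zeta+\alpha\lambda+\varepsilon+mn\nu/\Delta\le c$, then with probability at least $1-n^{-9}$ the hypotheses of Theorem 2 hold with $s=1/2$, and every subspace-wise minimum $G\in\mathcal B$ satisfies

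$$\frac{\|G-L\|_1}{mn}\le C\sigma\left(\sqrt{\frac{\mu r\log n}m}+\alpha\mu r+\varepsilon\right). \tag{18}$$

Up to the factor $\sqrt{\mu\log n}$, the first term is the error of the SVD under Gaussian noise. The theorem also covers Cauchy noise.

*Proof:* Move the entries of $\Xi$ that exceed $\nu$ in magnitude into $Y_0$. By the Chernoff bound, their positions are $1/(24\lambda)$-sparse with probability at least $1-n^{-10}$. Proposition 8(a) then gives (A1) with $s=1/2$. Conditions (A2) and (A3) hold for small $c$, and $Y$ is generic almost surely.

For $D\in T$, put $d=\|D\|_1$, $z=d/(mn\sigma)$ and

$$F(D)=\sum_{(i,j)\notin\Omega}\big(|\Xi_{ij}-D_{ij}|-|\Xi_{ij}|\big).$$

Let $\psi(x)=x^2$ for $|x|\le1$ and $\psi(x)=2|x|-1$ otherwise. The assumptions on the noise imply that each summand has expectation at least $c_0\sigma\psi(D_{ij}/\sigma)$. By (16), at least half of $d$ lies outside $\Omega$. Jensen's inequality then gives $\mathbb EF(D)\ge c_0zd/4$ for $z\le1$.

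Apply Proposition 7 with $t=2^{-\ell}mn\sigma$ and $y=c_02^{-\ell}/32$, for all $\ell\ge0$ with $2^{-\ell}\ge C_1\zeta$. For large $C_1$, the failure probabilities sum to at most $n^{-10}$. When $2^{-\ell-1}\le z\le2^{-\ell}$, we have $yt\le c_0zd/8$. Hence

$$F(D)\ge\frac{c_0}8\min(z,1)\,d\qquad\text{whenever }z\ge C_1\zeta. \tag{19}$$

The case $z>1$ follows from the case $z=1$ by convexity and $F(0)=0$.

Now take $D=E-EKE$, for which $e\le2d$. By (16), Proposition 1 and (15),

$$F(D)\le3\alpha\lambda d+\varepsilon e+3e^2/\Delta\le(3\alpha\lambda+2\varepsilon+6e/\Delta)\,d.$$

Theorem 2 gives $e\le8mn\nu$, so for small $c$ the bound (19) rules out $z\ge1$. Also $6e/\Delta\le12zmn\sigma/\Delta\le c_0z/16$. Thus either $z<C_1\zeta$ or $c_0z/16\le3\alpha\lambda+2\varepsilon$. Both cases give (18). ∎

## V. Number of Alternations

Kim *et al.* [3] left the local convergence rate of their method open. For exact alternation we obtain the following bound.

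**Theorem 4:** Let $Y_0$ be fixed and satisfy (A1), and suppose that $\varepsilon\log n\le cs$. Let the entries of $N$ be independent, with densities at most $1/(2\sigma)$. Outside an event of probability at most $\exp(-csm/\lambda^{3/2})$, the following holds.

If (A3) holds with $\nu\ge\sigma$, then exact alternation from any $G_0\in\mathcal M$ with $\|G_0-L\|_1\le s^2\Delta/64$ satisfies

$$\|G_t-L\|_1\le\frac{14mn\nu}{s^2}\qquad\text{for all }t\ge3+\frac{C\lambda^{9/2}}{s^3}\cdot\frac{\|G_0-L\|_1}{mn\sigma}. \tag{20}$$

### A. Proof of the Rate

We first make Proposition 2 quantitative, using the double-sample argument of Vapnik and Chervonenkis [19]. We also use the fact that $M$ real polynomials of degree at most two in $d$ variables have at most $(100M)^d$ sign patterns, zeros included [20, Th. 6.2.1].

*Proposition 9:* Let $Y$ have independent entries with densities at most $1/(2\sigma)$. Let $k\ge Cr\log n$ be an integer, and put $h=k\sigma/(8m)$. With probability at least $1-e^{-k/6}$, the set $Z_h(G)$ is $k$-thin for every $G\in\mathcal M$.

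*Proof:* Fix nonempty $I,J$, and put $\ell=|I|+|J|$. Let $u(G)=|Z_h(G)\cap(I\times J)|$, and let $u'(G)$ be the same count for an independent copy $Y'$.

For fixed $G$, we have $\mathbb Eu'(G)\le|I||J|h/\sigma\le k\ell/8$. So $u'(G)\le k\ell/4$ with probability at least $1/2$. Consequently,

$$\Pr(\exists G:u\ge k\ell)\le2\Pr(\exists G:u\ge k\ell,\ u'\le k\ell/4).$$

Condition on the unordered pairs $\{Y_{ij},Y'_{ij}\}$, whose orders are independent and uniform. For fixed $G$, the sum $u+u'$ is now fixed, and $u-u'$ is a sum of at most $u+u'$ independent signs. The event on the right requires $u+u'\ge k\ell$ and $u-u'\ge\frac35(u+u')$. By Hoeffding's inequality, it has probability at most $e^{-k\ell/6}$ for this $G$.

The event depends on $G=PX$ only through the signs of $(PX)_{ij}-Y_{ij}\pm h$ and $(PX)_{ij}-Y'_{ij}\pm h$ on $I\times J$. These have at most $(400n^2)^{r\ell}$ patterns. There are at most $(2n)^\ell$ pairs $(I,J)$ for each $\ell$. Hence (7) fails for some $G$ with probability at most

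$$2\sum_{\ell\ge2}\big[2n(400n^2)^re^{-k/6}\big]^\ell\le e^{-k/6}.\qquad∎$$

*Proof of Theorem 4:* Apply Proposition 9 with $k=\lfloor sm/(256\lambda^{3/2})\rfloor$. The assumption on $\varepsilon$ ensures that $k\ge Cr\log n$. Also $cs\sigma/\lambda^{3/2}\le h\le\sigma$.

The iterates stay in $\mathcal B$ by Proposition 4. An exact $P$-step preserves the row space and, by Proposition 5, makes the column space flat. An exact $X$-step does the reverse. Thus both spaces are flat for $t\ge2$.

Suppose that $G=G_t$, with $t\ge2$, has error $e\ge8mn\nu/s$. Take $A$ and $B$ from Proposition 6. By (11) and (14), the square bracket in (8) is at most

$$-\tfrac34se+\tfrac14se+\tfrac1{16}se+\tfrac18se\le-\tfrac14se.$$

Therefore

$$f(G+\theta A)+f(G+\theta B)-2f(G)\le-\frac{s\theta e}4+\frac{256\lambda^3\theta^2e^2}{mnh}.$$

Put $\Gamma=smnh/(2048\lambda^3)$. Since $\Gamma\le mn\nu\le e$, we may take $\theta=\Gamma/e$. The right side then equals $-s\Gamma/8$.

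The matrix $G$ is already optimal for one kind of step. So the next step, which is of the other kind, lowers $f$ by at least

$$s\Gamma/8\ge cs^3mn\sigma/\lambda^{9/2}.$$

By (11), $f(G_t)\ge f(L)$ as long as $e\ge8mn\nu/s$, while $f(G_0)\le f(L)+\|G_0-L\|_1$. Hence the error falls below $8mn\nu/s$ by step $3+8\|G_0-L\|_1/(s\Gamma)$. After that, monotonicity of $f$ and (11) bound the error by

$$\frac4{3s}\Big(\frac{8mn\nu}s+2mn\nu\Big)\le\frac{14mn\nu}{s^2}.\qquad∎$$

### B. Exact Recovery by Adding Noise

When the data have no noise, we can supply it. The idea is related to randomized smoothing [21], but here one draw serves for a whole stage and the solver is unchanged.

*Corollary 2:* Assume (A1) and $\varepsilon\log n\le cs$. Let $G_0\in\mathcal M$ satisfy $\|G_0-L\|_1\le R\le s^2\Delta/64$. In stage $\ell=0,1,\dots$, add to $Y_0$ fresh independent noise, uniform on $[-\nu_\ell,\nu_\ell]$ with $\nu_\ell=2^{-\ell}s^2R/(28mn)$. Run $\lceil C\lambda^{9/2}/s^5\rceil$ steps of exact alternation from the current iterate.

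After $q$ stages, $\|G-L\|_1\le2^{-q}R$ with probability at least $1-q\exp(-csm/\lambda^{3/2})$.

*Proof:* Each $\nu_\ell$ satisfies (A3). By Theorem 4 with $\sigma=\nu=\nu_\ell$, stage $\ell$ reduces the error bound from $2^{-\ell}R$ to $14mn\nu_\ell/s^2=2^{-\ell-1}R$. ∎

## VI. Data With Little or No Noise

### A. Spurious Subspace-Wise Minima at Every Rank

For $N=0$, the bound (10) would say that $L$ is the only subspace-wise minimum in $\mathcal B$. This is false.

**Theorem 5:** Let $L$ have rank $r$, and let $C\zeta\le\alpha\le1$ and $0<\delta\le1$. There are a fully observed matrix $Y_0$, equal to $L$ outside an $\alpha$-sparse set $\Omega$, and a rank-$r$ matrix $G$ with

$$\delta\|L\|_1/8\le\|G-L\|_1\le\delta\|L\|_1,$$

such that every nonzero $P$-step or $X$-step from $G$ strictly increases $f_0$. The same holds if the entries in $\Omega$ are missing instead of corrupted.

If $m\ge C\lambda^3\log n$, we can take $\alpha\le1/(12\lambda)$ and $\delta$ small. Then (A1)–(A3) hold with $s=1/2$ and $N=0$, and $G\in\mathcal B$. Only genericity fails, and an admissible method started at $G$ never moves.

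*Proof:* Put $\gamma=1+\delta$. Split the rows independently into $I_1$ and $I_2$, with $\Pr(i\in I_2)=1/(1+\gamma)$. Split the columns independently into $J_1$ and $J_2$, with $\Pr(j\in J_1)=1/(1+\gamma)$.

Let $p_i=1$ on $I_1$ and $p_i=\gamma$ on $I_2$. Let $x_j=1$ on $J_1$ and $x_j=1/\gamma$ on $J_2$. Define $G_{ij}=p_iL_{ij}x_j$, so that $G=L$ on the diagonal blocks $I_1\times J_1$ and $I_2\times J_2$. Put each position of the other two blocks into $\Omega$ independently with probability $\alpha/2$. Set $Y_0=G$ on $\Omega$ and $Y_0=L$ elsewhere.

A $P$-step changes row $i$ by $(v_jx_j)_j$ for some $v$ in the row space of $L$. The residual vanishes on the diagonal blocks and on $\Omega$. So the cost of this row increases by at least $\sum_j\chi_j|v_j|$, where $\chi_j=x_j$ in the diagonal block, $\chi_j=0$ on $\Omega$, and $\chi_j=-x_j$ elsewhere. This also holds when $\Omega$ is missing.

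Given the row partition, the $\chi_j$ are independent and bounded by one. Each column group has expected weight $1/(1+\gamma)$ per column, so

$$\mathbb E\chi_j=\frac\alpha{2(1+\gamma)}\ge\frac\alpha6.$$

Apply Proposition 7 with $y=\alpha/12$, taking $\phi_{ij}(u)=\chi_j|u|$ on row $i$ and zero on the other rows. With probability at least $1-n^{-10}$, the increase is at least $\alpha\|v\|_1/12$ for every $v$. The same argument applies to each column, with weights $p_i/\gamma$.

Each entry of a row lies in an off-diagonal block with conditional probability at least $1/3$. By Proposition 7 with $y=1/12$, these entries carry at least a quarter of $\|L_i\|_1$, except with probability $n^{-10}$. On them,

$$\delta|L_{ij}|/2\le|G_{ij}-L_{ij}|\le\delta|L_{ij}|.$$

Finally, $\Omega$ is $\alpha$-sparse except with probability $n^{-10}$, by Hoeffding's inequality. A union bound shows that all these properties hold together with positive probability. ∎

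### B. Slow Escape

**Theorem 6:** Let $n$ be even, let $\alpha\le1/10$ with $\alpha n$ a positive integer, and let $L$ be the $n\times n$ all-ones matrix. There is a fully observed $Y_0$, equal to $L$ outside an $\alpha$-sparse set, with the following property.

For any $N$ with $\|N\|_\infty\le\nu$, run exact alternation with $r=1$ on $Y_0+N$. Start from its truncated SVD and begin with a $P$-step. Then

$$\|G_t-L\|_1\ge\alpha n^2/10\qquad\text{for }1\le t\le c\alpha/\nu.$$

If $\nu=0$, this holds for all $t\ge1$.

Take $\alpha$ to be a small constant, $n$ large, and the entries of $N$ independent and uniform on $[-\nu,\nu]$ with $0<\nu\le c\alpha$. By (17) and Theorem 4, with high probability the same run has error at most $56n^2\nu$ after $O(\alpha/\nu)$ steps. The dependence on the noise in (20) is therefore of the right order.

*Proof:* We may assume that $\nu\le c\alpha$. Split the rows and the columns into halves $I_1,I_2$ and $J_1,J_2$. In each off-diagonal block, choose a circulant pattern with $\alpha n$ positions per row and column. Set $Y_0=1/2$ on the pattern in $I_1\times J_2$, $Y_0=3/2$ on the pattern in $I_2\times J_1$, and $Y_0=1$ elsewhere.

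By the Perron–Frobenius theorem, the leading singular vectors of $Y_0$ are constant on the halves. They are determined by the matrix of block averages,

$$\begin{pmatrix}1&1-\alpha\\1+\alpha&1\end{pmatrix}.$$

Thus the right singular vector is proportional to $x^*$, which equals $1$ on $J_1$ and $1/\gamma$ on $J_2$, where $\gamma=\alpha+\sqrt{1+\alpha^2}$. Note that $0.9\alpha\le\log\gamma\le\alpha$. Let $p^*$ equal $1$ on $I_1$ and $\gamma$ on $I_2$.

Call $x$ *$\rho$-close* if $x_j/x_j^*\in[e^{-\rho},e^\rho]$ for all $j$, and define this for $p$ in the same way. The gap between the first two singular values of $Y_0$ is at least $0.9n$, and $\|N\|\le n\nu$. So the leading singular value changes by at most $n\nu$, and the unit singular vectors change by $O(\nu)$ in Euclidean norm. The relation $v=Y^Tu/\sigma_1(Y)$ between them shows that each entry of the right one changes by $O(\nu/\sqrt n)$. After rescaling, the initial right factor is therefore $C\nu$-close.

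Suppose that $x$ is $\rho$-close and that $\rho'=\rho+2\nu\le\alpha/4$. The new $p_i$ is a weighted median of the ratios $Y_{ij}/x_j$, with weights $x_j$. These ratios fall into three groups.

1. The $n/2$ ratios from the diagonal block lie in $[p_i^*e^{-\rho'},p_i^*e^{\rho'}]$.
2. The $n/2-\alpha n$ uncorrupted ratios from the other block lie strictly on one side of this interval, because $\log\gamma>2\rho'$.
3. The $\alpha n$ corrupted ratios lie strictly on the opposite side.

Any two weights differ by a factor of at most

$$\gamma e^{2\rho}\le e^{3\alpha/2}<\frac{1+2\alpha}{1-2\alpha}.$$

Each of the last two groups has at most $n/2-\alpha n$ members, so each carries less than half of the weight. Every weighted median therefore lies in the interval, and $p$ is $\rho'$-close. The same three groups occur in an $X$-step, with $x_j^*$ in place of $p_i^*$.

Each step thus increases $\rho$ by at most $2\nu$. Both factors remain $\alpha/4$-close for $1\le t\le c\alpha/\nu$. During this time, each of the $n^2/4$ entries of $G_t$ in $I_2\times J_1$ is at least $\gamma e^{-\alpha/2}\ge1+0.4\alpha$. ∎

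## VII. Conclusion

Near a sharp incoherent solution, and in dimensions large relative to the rank, convergence to a subspace-wise minimum implies recovery for almost every small noise. Without noise it does not. The stalling points of the noise-free problem can turn into long plateaus, and the worst-case number of exact alternations is inversely proportional to the noise level.

The results have three limitations. They are local: Corollary 1 supplies a spectral start, but we do not analyze the random start used in [3]. The rank is limited to order $m^{2/5}$, which is more restrictive than the condition for convex relaxation [7] and excludes the proportional ranks tested in [3]. Finally, the sign-gradient method $l_1$-ARG$_A$ need not satisfy (2) and is not covered.
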